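# A Cubic Barrier for Measuring Distance from Calibration on Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Błasiok, Gopalan, Hu and Nakkiran showed that predictions and labels determine the distance from calibration up to a quadratic gap. We ask how much of this guarantee survives if the calibration measure must be the expectation of a loss on $k$ samples, as every mini-batch training penalty is. We answer this for every $k$, up to logarithmic factors.

For each fixed $k\ge2$ the barrier is cubic. Two samples suffice to rank all predictors at distance $\varepsilon$ behind all predictors at distance about $\varepsilon^3$, and $1/\varepsilon$ samples do no better. The optimal guarantee then passes through three further power laws and becomes quadratic at $k\approx\varepsilon^{-3}$. One explicit measure for each $k$ attains the whole curve. The lower bound rests on predictors that are far from calibrated for an arithmetic reason. We also show that $\widetilde\Theta(\varepsilon^{-5/2}+\delta^2\varepsilon^{-7})$ samples are necessary and sufficient to tell distance $\delta\ll\varepsilon^2$ from distance $\varepsilon$.

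## 1 Introduction

A predictor $f:\mathcal X\to[0,1]$ is *calibrated* under a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$ if $\mathbb E[y\mid f(x)]=f(x)$. Błasiok, Gopalan, Hu and Nakkiran [BGHN23] proposed to judge an imperfect predictor by its *true distance from calibration*,
$$\mathsf{dCE}_{\mathcal D}(f)=\inf_{g\text{ calibrated}}\mathbb E|f(x)-g(x)|.$$
They call a measure $\mu$ *$(c,s)$-consistent* if $\Omega(\mathsf{dCE}^s)\le\mu\le O(\mathsf{dCE}^c)$, where $c,s>0$, and they call $s/c$ its *approximation degree*. A measure that sees only predictions and labels has degree at least $2$. Two of their measures, smooth calibration and interval calibration, attain this bound. For the third, Laplace kernel calibration, they obtain degree $4$.

The third measure has a different advantage. Its square is an expectation over two independent prediction-label pairs:
$$\mathbb E\big[(y-v)(y'-v')\,e^{-|v-v'|}\big].$$
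This matters in training. Stochastic gradient descent evaluates a loss on a batch, so its objective is the expectation of that loss over batches. If the loss is the smooth calibration error of the batch, that objective is not the smooth calibration error of the population. It is a new measure, which needs its own guarantee. Averaging more batches reduces the noise but leaves the objective unchanged.

**Definition 1.1.** A *$k$-batch loss* is a measurable function $\ell:([0,1]\times\{0,1\})^k\to[-1,1]$. Its *value* $L_{\mathcal D}(f)$ is its expectation on $k$ independent pairs $(f(x),y)$ with $(x,y)\sim\mathcal D$.

The definition covers every bounded statistic of a batch, whether binned, smoothed or debiased. It covers randomized statistics too, by averaging over their coins. Our question is:

*How well can the value of a $k$-batch loss approximate the true distance from calibration?*

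### 1.1 Summary of Contributions

- **A cubic barrier (Section 6).** For every fixed $k$, a consistent $k$-batch loss has degree at least $3$. This holds even if the loss sees the points $x$.
- **A matching measure (Section 5).** An explicit $2$-batch loss has degree $3+\eta$ for every $\eta>0$. In contrast, the degree of Laplace kernel calibration is exactly $4$.
- **The full trade-off (Sections 5 and 6).** We determine the best guarantee at every batch size, up to logarithmic factors.
- **Tolerant testing (Section 7).** We determine the sample complexity of distinguishing $\mathsf{dCE}\le\delta$ from $\mathsf{dCE}\ge\varepsilon$, again up to logarithmic factors.

**Organization.** Section 2 explains the results informally, and Section 3 reviews related work. Section 4 fixes notation. Sections 5–7 contain the theorems. The proofs of two technical lemmas are in Appendix A.

## 2 Overview of the Results

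A loss *separates $\delta$ from $\varepsilon$ with margin $\gamma$* if
$$L_{\mathcal D'}(f')\ge L_{\mathcal D}(f)+\gamma\quad\text{whenever}\quad \mathsf{dCE}_{\mathcal D}(f)\le\delta\ \text{ and }\ \mathsf{dCE}_{\mathcal D'}(f')\ge\varepsilon .$$
We accept any margin $\varepsilon^{O(1)}$. Consistency provides such a margin, and polynomially many batches can detect it. Table 1 gives the largest $\delta$ that a $k$-batch loss can separate from $\varepsilon$.

| Batch size | Optimal $\delta$ | Exponent of $\varepsilon$ |
|---|---|---|
| $2\le k\le\varepsilon^{-1}$ | $\varepsilon^3$ | $3$ |
| $\varepsilon^{-1}\le k\le\varepsilon^{-4/3}$ | $k\,\varepsilon^4$ | from $3$ to $8/3$ |
| $\varepsilon^{-4/3}\le k\le\varepsilon^{-2}$ | $k^{1/4}\varepsilon^3$ | from $8/3$ to $5/2$ |
| $\varepsilon^{-2}\le k\le\varepsilon^{-3}$ | $k^{1/2}\varepsilon^{7/2}$ | from $5/2$ to $2$ |
| $k\ge\varepsilon^{-3}$ | $\varepsilon^2$ | $2$ |

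*Table 1: The optimal trade-off, up to factors polylogarithmic in $1/\varepsilon$.*

All five rows come from one formula:
$$T(k,\varepsilon)=\min\Big\{\varepsilon^2,\ \min_{\varepsilon^2\le t\le\varepsilon}\Big(\varepsilon^2\sqrt t+\varepsilon^4\min\big\{k,\sqrt{k/t}\big\}\Big)\Big\}.\tag{1}$$

### 2.1 Two Ways to Detect Miscalibration

Divide $[0,1]$ into overlapping bins of width $t$, and record the bias of the predictor in each. At distance $\delta$, this vector has $\ell_1$ norm $O(\delta/t)$ for every $t$. At distance $\varepsilon$, it has $\ell_1$ norm at least about $\varepsilon^2/t$ for some $t\in[\varepsilon^2,\varepsilon]$.

A pair of samples estimates the squared $\ell_2$ norm of the vector without bias. Passing from $\ell_1$ to $\ell_2$ costs a factor $\sqrt t$, which gives the term $\varepsilon^2\sqrt t$ in (1). A larger batch can also guess the sign of each bias by majority vote, and check the guess on a fresh sample. This gives the term that grows with $k$. Our measure combines both statistics over all scales.

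### 2.2 An Arithmetic Obstruction

The lower bound needs predictors at distance $\varepsilon$ whose bias lives at a scale $t\ll\varepsilon$. One would expect to repair such a predictor cheaply, by merging neighboring predictions with opposite biases.

We prevent this by making all the biases congruent, modulo a fixed number, to the same small positive amount. A short group of predictions then cannot have total bias near zero, and a long group is expensive to merge. Randomized rounding enforces the congruence while keeping every bias zero in expectation. We then match the moments of the rounding noise with those of rare large perturbations, which leave a predictor nearly calibrated.

## 3 Related Work

**Distance from calibration.** The framework, the quadratic barrier and the analysis of randomly shifted bins are from [BGHN23]. Smooth calibration is due to Kakade and Foster [KF08], who also round predictions randomly to a grid. Gopalan, Stavropoulos, Talwar and Tankala [GSTT26] extend the quadratic barrier to estimation of the upper distance. Qiao [Qia26] proves computational and statistical hardness of the true distance. His reductions from subset sum use the fact that domain points cannot be split, as does the work on integrality gaps in [WY26]. Our congruence uses the same fact.

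**Batch penalties.** Kernel calibration was introduced as a training penalty in [KSJ18], and unbiased estimators of its square appear in [WLZ19]. The averaged two-bin error of Hartline, Hu and Wu [HHW25] corresponds to the kernel $1-|u-v|$. Like the Laplace kernel, it has degree $4$, the best we know of in the literature for a batch loss. Roelofs et al. [RCSM22] give empirical evidence that naive calibration estimates are unreliable at common batch sizes. Our voting statistic fits on one part of the data and evaluates on another, an idea that also underlies the one-sided estimates in [BBBJH26].

**Property testing.** A batch loss of constant size is analogous to a two-sided proximity-oblivious tester [GS16]. Hu, Jambulapati, Tian and Yang [HJTY24] study testing for the *lower* distance. They also prove $\widetilde\Omega(\varepsilon^{-5/2})$ bounds for interval calibration and convolved ECE. For the true distance, the estimator of [BGHN23] gives a tolerant tester with $O(\varepsilon^{-3})$ samples. Our rate in Section 7 is the analogue of the tolerant identity testing rate of [CJKL22] on $1/\varepsilon$ bins. Moment matching is a standard method for lower bounds [LNS99, WY16]. Here one of the two priors must also lie on a prescribed lattice coset.

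## 4 A Framework for Batch Losses

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Let $\mathcal D_f$ be the law of $(f(x),y)$. A pair $(\mathcal D,f)$ with $\mathcal D_f=\Gamma$ is a *lift* of $\Gamma$. The value of a batch loss depends only on $\Gamma$, so we also write it as $L(\Gamma)$. For bounded $w:[0,1]\to\mathbb R$, put
$$R_\Gamma(w)=\mathbb E_{(v,y)\sim\Gamma}[(y-v)w(v)].$$
The *bias* of a set $A$ is $R_\Gamma(\mathbf 1_A)$. The smooth calibration error $\mathsf{smCE}(\Gamma)$ is the supremum of $R_\Gamma(w)$ over $1$-Lipschitz $w:[0,1]\to[-1,1]$.

**Fact 4.1** ([BGHN23, Sections 5–7]).

(a) Every lift of $\Gamma$ satisfies $\mathsf{smCE}(\Gamma)\le2\,\mathsf{dCE}_{\mathcal D}(f)$.

(b) For every $\delta>2\,\mathsf{smCE}(\Gamma)$, some lift of $\Gamma$ satisfies $\mathsf{dCE}_{\mathcal D}(f)\le\delta$.

(c) For every lift of $\Gamma$ and every partition of $[0,1]$ into intervals $I$ of width at most $h$,
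$$\mathsf{dCE}_{\mathcal D}(f)\le h+\sum_I|R_\Gamma(\mathbf 1_I)|.$$

No $1$-batch loss is consistent. Its value is affine in $\Gamma$, while the point masses at $(\frac12,0)$ and $(\frac12,1)$ are miscalibrated and have a calibrated average.

To derive Table 1 from (1), treat the two branches of the innermost minimum separately. The first is minimized at $t=\varepsilon^2$, with value $\varepsilon^3+k\varepsilon^4$. If $k\le\varepsilon^{-2}$, the second is minimized at $t=\varepsilon^2\sqrt k$, with value $2k^{1/4}\varepsilon^3$. Otherwise it is minimized at $t=\varepsilon$, with value $\asymp k^{1/2}\varepsilon^{7/2}$. Comparing these values with each other and with $\varepsilon^2$ gives the table.

## 5 Batch Calibration Error

A *soft binning* is a family $\phi_1,\dots,\phi_d:[0,1]\to[0,1]$ with $\sum_j\phi_j=1$. Put
$$x_j=R_\Gamma(\phi_j),\qquad m_j=\mathbb E\,\phi_j(v),\qquad H=\sum_j|x_j|.$$
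We use two substitutes for $H$.

**Pairs.** The quantity $Q=\sum_jx_j^2$ is the value of the $2$-batch loss $(y-v)(y'-v')\sum_j\phi_j(v)\phi_j(v')$. It satisfies $H^2/d\le Q\le H^2$.

**Votes.** A sample $(v,y)$ casts a *vote* $(J,\sigma)$. The bin $J$ equals $j$ with probability $\phi_j(v)$, and $\sigma\in\{\pm1\}$ is drawn independently with mean $y-v$. Given $n$ votes, let $s_j\in\{-1,0,1\}$ be the sign of the sum of the votes in bin $j$. Define
$$V=\sum_jx_j\,\mathbb E s_j.$$
Then $V=\mathbb E[\sigma s_J]$ for a fresh vote $(J,\sigma)$. Multiplying two independent copies shows that $V^2$ is the value of a $(2n+2)$-batch loss.

For $t=2^{-i}$, let $H_t,Q_t,V_t$ be these quantities for the hat functions
$$\phi_{t,j}(v)=\max\{0,1-|v/t-j|\},\qquad j=0,\dots,1/t,$$
with $n=\lfloor k/2\rfloor-1$ votes. In particular, $V_t=0$ when $k\le3$.

**Definition 5.1** (Batch calibration error). For $k\ge2$, let
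$$\mathsf{bCE}_k(\Gamma)=\Big(\frac14\sum_{i\ge0}\frac{4^{-i}}{(i+1)^2}\big(Q_{2^{-i}}+V_{2^{-i}}^2\big)\Big)^{1/2}.$$

The weights sum to less than $1$, so $\mathsf{bCE}_k^2$ is the value of a $k$-batch loss. The main result of this section is the following.

**Theorem 5.2.** For every $k\ge2$, we have $\mathsf{bCE}_k(\mathcal D_f)\le4\,\mathsf{dCE}_{\mathcal D}(f)$. If $\mathsf{dCE}_{\mathcal D}(f)\ge\varepsilon>0$, then
$$\mathsf{bCE}_k(\mathcal D_f)\gtrsim\frac{T(k,\varepsilon)}{\log^3(2/\varepsilon)}.$$

Since $T(k,\varepsilon)\ge\varepsilon^3$, we get the following at once.

**Corollary 5.3.** The measure $\mathsf{bCE}_2^2$ is $(2,6+\eta)$-consistent for every $\eta>0$. For all $k\ge2$ and $\varepsilon\in(0,1]$, the measure $\mathsf{bCE}_k^2$ separates some $\delta\asymp T(k,\varepsilon)/\log^3(2/\varepsilon)$ from $\varepsilon$ with margin $\delta^2$.

The theorem follows from two lemmas.

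**Lemma 5.4.** For every $t=2^{-i}$, we have $tH_t\le4\,\mathsf{dCE}_{\mathcal D}(f)$. If $\mathsf{dCE}_{\mathcal D}(f)\ge\varepsilon$, then some such $t\in[\varepsilon^2/32,\varepsilon/2]$ satisfies
$$tH_t\ge\frac{\varepsilon^2}{32\log_2(16/\varepsilon)}.$$

**Lemma 5.5.** Let $n\ge1$, and use either $n$ votes or a $\mathrm{Poisson}(n)$ number of votes. For every soft binning with $d$ bins,
$$\frac{H^2}{H+\sqrt{d/n}+d/n}\lesssim V\le H.$$

*Proof of Theorem 5.2.* We have $Q_t+V_t^2\le2H_t^2$. Lemma 5.4 then gives $\mathsf{bCE}_k^2\le8\cdot\frac{\pi^2}6\,\mathsf{dCE}^2\le16\,\mathsf{dCE}^2$.

For the lower bound, put $\Lambda=\log_2(16/\varepsilon)$ and $\eta=\varepsilon^2/(32\Lambda)$. Take $t=2^{-i}$ from Lemma 5.4, so that $tH_t\ge\eta$ and $i+1\le2\Lambda$. There are at most $2/t$ bins, and hence
$$t\sqrt{Q_t}\ge\eta\sqrt{t/2}.$$
If $k\ge4$, then $n\ge k/5$, and Lemma 5.5 gives
$$tV_t\gtrsim\frac{\eta^2}{\eta+\sqrt{t/k}+1/k}\gtrsim\min\Big\{\eta,\ \eta^2\min\big\{k,\sqrt{k/t}\big\}\Big\}.$$
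If $k\le3$, the last expression is at most $3\eta^2\le3\eta\sqrt t$, so the bound on $Q_t$ already covers it. In both cases,
$$\mathsf{bCE}_k\gtrsim\Lambda^{-3}\Big(\varepsilon^2\sqrt t+\min\Big\{\varepsilon^2,\ \varepsilon^4\min\big\{k,\sqrt{k/t}\big\}\Big\}\Big).$$
Since $t$ is within a factor $32$ of a point of $[\varepsilon^2,\varepsilon]$, this is $\gtrsim\Lambda^{-3}T(k,\varepsilon)$. ∎

Lemma 5.5 is proved in Appendix A.1. For Lemma 5.4 we use randomly shifted bins. Given $h\in(0,1]$ and $r\in[0,h)$, let $\mathcal I_r$ be the partition of $[0,1]$ induced by the intervals $[r+jh,r+(j+1)h)$, $j\in\mathbb Z$.

**Claim 5.6.** There is a $(2/h)$-Lipschitz $g:[0,1]\to[-1,1]$ with $R_\Gamma(g)=\mathbb E_r\sum_{I\in\mathcal I_r}|R_\Gamma(\mathbf 1_I)|$, where $r$ is uniform.

*Proof.* Let $g(v)$ be the average over $r$ of the sign of the bias of the interval containing $v$. Two points $u,v$ lie in different intervals with probability at most $|u-v|/h$. ∎

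*Proof of Lemma 5.4.* For suitable signs, $H_t=R_\Gamma(\sum_j\pm\phi_{t,j})$. This function is bounded by $1$ and is $(2/t)$-Lipschitz. So $tH_t\le2\,\mathsf{smCE}\le4\,\mathsf{dCE}$ by Fact 4.1(a).

Now suppose $\mathsf{dCE}\ge\varepsilon$. Let $h\in(\varepsilon/4,\varepsilon/2]$ be a power of two, and take $g$ from Claim 5.6. By Fact 4.1(c), $R_\Gamma(g)\ge\varepsilon/2$.

Let $g_t=\sum_jg(jt)\phi_{t,j}$ be the piecewise linear interpolant of $g$. Then $\|g-g_t\|_\infty\le t/h$. For $t<h$, the difference $g_t-g_{2t}$ is therefore a combination of the $\phi_{t,j}$ with coefficients at most $2t/h$ in absolute value. The coefficients of $g_h$ are at most $1$ in absolute value. Telescoping over the powers of two from $h$ down to $t_0=h^2/2$ gives
$$\frac\varepsilon2\le R_\Gamma(g)\le\frac{t_0}h+\frac2h\sum_{t_0\le t\le h}tH_t.$$
Since $t_0/h\le\varepsilon/4$, the sum is at least $\varepsilon h/8\ge\varepsilon^2/32$. It has at most $\log_2(16/\varepsilon)$ terms, and $t_0\ge\varepsilon^2/32$. ∎

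## 6 Approximation Limits for Batch Losses

We now show that Theorem 5.2 is optimal up to logarithmic factors.

**Theorem 6.1.** Let $\ell$ be a $k$-batch loss, let $0<\varepsilon\le1/2560$, and let $0<\gamma\le1$. There are pairs $(\mathcal D,f)$ and $(\mathcal D',f')$ with
$$\mathsf{dCE}_{\mathcal D}(f)\lesssim T(k,\varepsilon)\log^3\frac1{\varepsilon\gamma},\qquad\mathsf{dCE}_{\mathcal D'}(f')\ge\varepsilon,\qquad L_{\mathcal D'}(f')\le L_{\mathcal D}(f)+\gamma.$$

**Corollary 6.2** (Cubic barrier). If the value of a $k$-batch loss is $(c,s)$-consistent, then $s\ge3c$.

*Proof.* Suppose $b_1\mathsf{dCE}^s\le L\le b_2\mathsf{dCE}^c$ with $b_1>0$. For small $\varepsilon\le1/k$, apply the theorem with $\gamma=b_1\varepsilon^s/2$. Since $T(k,\varepsilon)\le2\varepsilon^3$, we get $\varepsilon^s=O(\varepsilon^{3c}\log^{3c}(1/\varepsilon))$. Let $\varepsilon\to0$. ∎

By Corollaries 5.3 and 6.2, the infimum of the attainable degrees is exactly $3$ for every fixed $k\ge2$. We do not determine whether this infimum is attained.

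### 6.1 A Family of Hard Distributions

Fix integers $M\ge32$ and $2\le B\le M/16$. Put
$$N=BM,\qquad\rho=\frac1{M^2},\qquad q=\frac\rho B,\qquad v_n=\frac14+\frac n{2N}\quad(1\le n\le N).$$
Note that $N\rho\le1/16$. We use the following distributions.

- The calibrated distribution $\Gamma_0$ puts mass $1/2$ on $(v,y)=(0,0)$. It puts mass $1/(2N)$ on each prediction $v_n$, with label $\mathrm{Ber}(v_n)$.
- For $1\le n<N$, the distribution $G_n$ puts mass $1/2$ on $v_n$ with label $\mathrm{Ber}(v_n+\frac14)$. It puts mass $1/2$ on $v_{n+1}$ with label $\mathrm{Ber}(v_{n+1}-\frac14)$.

Let $\nu_n$ be $G_n$ minus the unit mass at $(0,0)$. For $\theta\in\mathbb R^{N-1}$, define
$$\Gamma_\theta=\Gamma_0+\sum_n\theta_n\nu_n.$$
Call $\theta$ *admissible* if every $\theta_n\ge-\rho$ and $\sum_n\theta_n\le1/4$. In that case $\Gamma_\theta$ is a probability distribution, and
$$\Gamma_\theta(0,0)\ge\frac14,\qquad\Gamma_\theta(v_n,y)\ge\frac1{8N}-\rho\ge\frac1{16N},\qquad\Pr[v=v_n]\ge\frac1{4N}.\tag{2}$$
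Set $\theta_0=\theta_N=0$. The bias of $\{v_n\}$ is $(\theta_n-\theta_{n-1})/8$, and the bias of $\{0\}$ is zero. Thus $R_{\Gamma_\theta}(w)=\frac18\sum_n\theta_n(w(v_n)-w(v_{n+1}))$, which gives
$$\mathsf{smCE}(\Gamma_\theta)\le\frac{\|\theta\|_1}{16N}.\tag{3}$$
The *identity lift* of $\Gamma_\theta$ has domain $\{0,v_1,\dots,v_N\}$ and predictor $f(x)=x$.

**Lemma 6.3.** Suppose $\theta$ is admissible and $\theta_n\in nq+\rho\mathbb Z$ for every $n$. Then the identity lift of $\Gamma_\theta$ has $\mathsf{dCE}\ge1/(80M)$.

*Proof.* The congruence also holds at $n=0$ and $n=N$, because $Nq=M\rho$. So every $\{v_n\}$ has bias in $(q+\rho\mathbb Z)/8$.

Let $A$ be a level set of a calibrated predictor, with value $u$. Suppose $A$ contains $r$ of the points $v_n$. We claim that its cost $\mathbb E[|u-v|\mathbf 1_A(v)]$ is at least $rq/80$.

First let $r\le B/2$. By calibration, $\mathbb E[(u-v)\mathbf 1_A(v)]$ equals the bias of $A$, which lies in $(rq+\rho\mathbb Z)/8$. Since $rq\le\rho/2$, its absolute value is at least $rq/8$.

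Now let $r>B/2$, so that $r\ge2$. Pair the $i$th smallest point $v_n\in A$ with the $i$th largest. The triangle inequality gives
$$\sum_{v_n\in A}|u-v_n|\ge\frac{\lfloor r^2/4\rfloor}{2N}\ge\frac{r^2}{10N}.$$
By (2), the cost is at least $r^2/(40N^2)\ge rB/(80N^2)=rq/80$.

Summing over the level sets gives total cost at least $Nq/80=1/(80M)$. ∎

### 6.2 Matching Moments on a Lattice

A batch loss is nearly a low-degree polynomial in each coordinate of $\theta$. Put
$$W=3\min\{k,\sqrt{kN}\}.$$

**Lemma 6.4.** For admissible $\theta$, the polynomial $x\mapsto L(\Gamma_\theta+x\nu_n)=\sum_jc_jx^j$ satisfies $|c_j|\le W^j$.

*Proof.* Let $\psi=d\nu_n/d\Gamma_\theta$. Under $\Gamma_\theta$ we have $\mathbb E\psi=0$ and $\mathbb E|\psi|=2$. By (2), $\mathbb E\psi^2\le4+8N\le9N$. Expanding $\prod_{i\le k}(1+x\psi(z_i))$ gives
$$c_j=\mathbb E\Big[\ell(z_1,\dots,z_k)\sum_{|I|=j}\prod_{i\in I}\psi(z_i)\Big].$$
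The triangle inequality gives $|c_j|\le\binom kj2^j$. The products for different sets $I$ are orthogonal, so Cauchy–Schwarz gives $c_j^2\le\binom kj(9N)^j$. ∎

The next lemma hides the congruence from low-degree polynomials. Its proof is in Appendix A.2.

**Lemma 6.5.** Let $K\ge1$ be an integer, let $a\ge2\rho$ be a multiple of $\rho$, and let $o\in[0,\rho)$. There are finitely supported distributions $\pi^{\rm close}$ and $\pi^{\rm far}$ such that:

1. $\pi^{\rm close}$ is supported on $[0,2K^2a]$, and $\pi^{\rm far}$ on $(o+\rho\mathbb Z)\cap[-\rho,2K^2a]$;
2. their first $K$ moments agree, and their common mean is at most $32K\rho^2/a$;
3. $\pi^{\rm close}$ puts mass at most $22(\rho/a)^2$ outside $0$.

We also need a Chernoff bound. For independent $X_n\in[0,b]$,
$$\Pr\Big[\sum X_n>2\sum\mathbb EX_n+bK\Big]\le e^{-K}.\tag{4}$$
This follows from Markov's inequality for $\exp(\sum X_n/b)$, since $e^x\le1+2x$ on $[0,1]$.

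*Proof of Theorem 6.1.* **Parameters.** Let $t\in[\varepsilon^2,\varepsilon]$ attain the minimum over $t$ in (1). Take $M=\lfloor1/(80\varepsilon)\rfloor$, and let $B$ be the integer in $[2,M/16]$ closest to $\varepsilon/t$. Then $\rho\asymp\varepsilon^2$ and $N\asymp1/t$. Put
$$K=\lceil\ln(4N/\gamma)\rceil,\qquad\Delta=1024K^3\Big(\frac\rho{\sqrt N}+W\rho^2\Big).$$
We have $K\lesssim\log(1/(\varepsilon\gamma))$ and $\min\{\rho,\Delta\}\lesssim K^3T(k,\varepsilon)$. It therefore suffices to achieve $\mathsf{dCE}_{\mathcal D}(f)\le\min\{\rho,\Delta\}$. Let $o_n\in[0,\rho)$ be the residue of $nq$ modulo $\rho$.

If $\Delta\ge\rho$, take $\theta_n=o_n$, which is admissible. By Lemma 6.3, one lift of $\Gamma_\theta$ has distance at least $\varepsilon$. By (3) and Fact 4.1(b), another has distance at most $\rho$. The loss has the same value on both, and we are done.

Assume from now on that $\Delta<\rho$. Then
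$$a_*=\min\Big\{\frac{\rho\sqrt N}K,\ \frac1{8K^2W}\Big\}\ge2\rho.$$
Let $a$ be the largest multiple of $\rho$ not exceeding $a_*$. Since $a\ge a_*/2$,
$$S:=\frac{64KN\rho^2}a+3K^3a\le131K^2\rho\sqrt N+1024K^3NW\rho^2\le N\Delta\le\frac1{16}.\tag{5}$$

**Two priors.** Apply Lemma 6.5 to each $o_n$. The *close prior* draws the $\theta_n$ independently from $\pi_n^{\rm close}$. The *far prior* draws them independently from $\pi_n^{\rm far}$.

Under the close prior, (4) gives $\|\theta\|_1\le S$ with probability at least $1-e^{-K}$. Call such outcomes *close*. They are admissible. By (3), (5) and Fact 4.1(b), each has a lift at distance at most $\Delta$.

Next consider any set of independent coordinates, each drawn from either of its two distributions. Applying (4) to $\theta_n+\rho\in[0,3K^2a]$ shows that, with probability at least $1-e^{-K}$,
$$\sum\theta_n\le N\rho+S\le1/8.\tag{6}$$
In particular, an outcome of the far prior is admissible with probability at least $1-e^{-K}$. Call such outcomes *far*. By Lemma 6.3, each has a lift at distance at least $\varepsilon$.

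**Comparing the priors.** Let $F(\theta)=L(\Gamma_\theta)$ for admissible $\theta$, and let $F(\theta)=0$ otherwise. Pass from one prior to the other by changing one coordinate at a time.

At step $n$, condition on the other coordinates and suppose that they satisfy (6). Since $2K^2a\le S$, every value $\theta_n\in[-\rho,2K^2a]$ is then admissible. Every such value also satisfies $W|\theta_n|\le1/4$. By Lemma 6.4, applied at $\theta_n=0$, the function $F$ is within $4^{-K}/3$ of a polynomial of degree at most $K$ in $\theta_n$. Since $K$ moments agree, the conditional expectation of $F$ changes by at most $e^{-K}$.

The event that (6) fails contributes at most $2e^{-K}$ more. So the expectations of $F$ under the two priors differ by at most $3(N-1)e^{-K}$. Conditioning each prior on its close or far outcomes changes its expectation by at most $2e^{-K}$. Hence some close $\theta$ and some far $\theta'$ satisfy
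$$L(\Gamma_{\theta'})-L(\Gamma_\theta)\le(3N+1)e^{-K}\le\gamma.\qquad∎$$

**Remark 6.6** (Access to the points). Corollary 6.2 remains true for losses that see the points $x$, because both instances can be taken to be identity lifts.

To see this, fix $k$, let $\gamma=\varepsilon^{O(1)}$ with $\varepsilon$ small, and run the proof with $t=\varepsilon^2$. Then $\Delta=\widetilde O(\varepsilon^3)<\rho$ and $a=\widetilde\Omega(\varepsilon)$. By Lemma 6.5(3) and (4), we may also require close outcomes to have at most $J=\mathrm{polylog}(1/\varepsilon)$ nonzero coordinates. The final error becomes $(3N+3)e^{-K}$, which is still at most $\gamma$.

Now merge $v_n$ with $v_{n+1}$ whenever $\theta_n\ne0$. Each group has bias zero and width at most $J/N$. The groups with more than one point have total mass at most $J/N+S$. Predicting the mean on each group is calibrated, and costs at most $(J/N)(J/N+S)=\widetilde O(\varepsilon^3)$.

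### 6.3 The Laplace Kernel Has Degree Four

The improvement from degree $4$ cannot come from a better analysis of the earlier measures.

**Proposition 6.7.** Let $\mu(\Gamma)=\mathbb E[(y-v)(y'-v')\mathcal K(|v-v'|)]$, where $\mathcal K(r)=e^{-r}$ or $\mathcal K(r)=1-r$. If $\mu$ is $(c,s)$-consistent, then $c\le1$ and $s\ge4$.

*Proof.* The uniform distribution on $(\frac12-\alpha,0)$ and $(\frac12+\alpha,1)$ has $\mathsf{dCE}\le\alpha$ and $\mu\asymp\alpha$ as $\alpha\to0$. So $c\le1$.

For the second bound, take $B=2$. Let $\theta_n=\pm q$ with independent uniform signs for odd $n$, and let $\theta_n=0$ for even $n$. By Lemma 6.3, every outcome has a lift with $\mathsf{dCE}\ge1/(80M)$. Cross terms vanish in expectation, so
$$\mathbb E\,\mu(\Gamma_\theta)=\frac{Mq^2}{32}\Big(1-\mathcal K\Big(\frac1{2N}\Big)\Big)\lesssim M^{-4}.$$
Letting $M\to\infty$ gives $s\ge4$. ∎

## 7 Testing the True Distance Using Random Samples

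A *$(\delta,\varepsilon)$-tester* receives samples from $\mathcal D_f$. With probability at least $2/3$, it must accept if $\mathsf{dCE}_{\mathcal D}(f)\le\delta$ and reject if $\mathsf{dCE}_{\mathcal D}(f)\ge\varepsilon$.

**Theorem 7.1.** There is an absolute constant $c_0>0$ such that, for $0<\varepsilon\le c_0$ and $0\le\delta\le c_0\varepsilon^2$, the optimal number $n^*$ of samples for a $(\delta,\varepsilon)$-tester satisfies
$$\varepsilon^{-5/2}+\frac{\delta^2\varepsilon^{-7}}{\log^6(1/\varepsilon)}\lesssim n^*\lesssim\varepsilon^{-5/2}+\delta^2\varepsilon^{-7}.$$

Thus tolerance costs only a constant factor up to $\delta=\varepsilon^{9/4}$. At $\delta\asymp\varepsilon^2$, the $O(\varepsilon^{-3})$ bound of [BGHN23] is optimal up to logarithmic factors.

*Proof (upper bound).* Let $n=\lceil C(\varepsilon^{-5/2}+\delta^2\varepsilon^{-7})\rceil$ for a large constant $C$. Use the indicators of the intervals in $\mathcal I_r$ as bins, with $h=\varepsilon/2$ and a uniform shift $r$. Compute the signs $s_j$ from $\mathrm{Poisson}(n)$ votes. Let $\widehat V$ be the average of $\sigma s_J$ over $n$ fresh votes.

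Fix $r$. The signs $s_j$ are independent, and the vote total in bin $j$ has mean $nx_j$ and variance $nm_j$. Chebyshev's inequality gives
$$x_j^2\,\mathrm{Var}(s_j)\le4x_j^2\Pr[s_j\ne\mathrm{sign}(x_j)]\le4m_j/n.$$
So $\widehat V$ has mean $V$ and variance at most $5/n$. Therefore $|\widehat V-V|\le10/\sqrt n$ with probability at least $0.95$.

If $\mathsf{dCE}\le\delta$, then Claim 5.6 and Fact 4.1(a) give $\mathbb E_rH\le8\delta/\varepsilon$. So $V\le80\delta/\varepsilon$ with probability at least $0.9$.

If $\mathsf{dCE}\ge\varepsilon$, then $H\ge\varepsilon/2$ for every $r$, by Fact 4.1(c). There are at most $4/\varepsilon\le n$ bins. Lemma 5.5 gives $V\ge2\tau$, where $\tau=c_1\min\{\varepsilon,\varepsilon^{5/2}\sqrt n\}$ for an absolute constant $c_1>0$.

For large $C$ and small $c_0$, we have $\tau>80\delta/\varepsilon+10/\sqrt n$. The tester rejects exactly when $\widehat V\ge\tau$. Stopping when the Poisson count exceeds $2n$ adds at most $1/n$ to its error. ∎

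*Proof (lower bound).* Suppose a tester uses $k$ samples. For the first term we use the standard second-moment argument, as in [Pan08, HJTY24]. Take the random $\theta$ from the proof of Proposition 6.7. The tester must distinguish $\Gamma_0^{\otimes k}$ from $\mathbb E_\theta\Gamma_\theta^{\otimes k}$.

For odd $n,n'$, let $A_{nn'}=\sum_z\nu_n(z)\nu_{n'}(z)/\Gamma_0(z)$. This $M\times M$ matrix has off-diagonal entries $2$ and diagonal entries at most $9N=18M$. Hence $q^4\|A\|_F^2\lesssim M^{-5}$. For independent copies $\theta,\theta'$, the $\chi^2$ divergence between the two sample distributions satisfies
$$1+\chi^2=\mathbb E(1+\theta^\top A\theta')^k\le\mathbb Ee^{k\theta^\top A\theta'}\le\det(I-k^2q^4A^2)^{-1/2}\le(1-k^2q^4\|A\|_F^2)^{-1/2},$$
provided $k^2q^4\|A\|_F^2<1$. The middle inequality replaces the signs by Gaussians, using $\cosh x\le e^{x^2/2}$. Taking $M=\lfloor1/(80\varepsilon)\rfloor$ gives $k\gtrsim\varepsilon^{-5/2}$.

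For the second term, the rejection probability of the tester is a $k$-batch loss that separates $\delta$ from $\varepsilon$ with margin $1/3$. Theorem 6.1 with $\gamma=1/4$ gives $\delta\lesssim T(k,\varepsilon)\log^3(1/\varepsilon)$. Since $k\gtrsim\varepsilon^{-2}$, we have $T(k,\varepsilon)\lesssim\varepsilon^{7/2}\sqrt k$. Rearranging completes the proof. ∎

## A Proofs

### A.1 Proofs from Section 5

*Proof of Lemma 5.5.* The bound $V\le H$ is immediate. For the lower bound, fix a bin with $x_j\ne0$. By symmetry we may assume $x_j>0$. Given that the bin receives $r\ge1$ votes, they are independent signs with mean $\beta=x_j/m_j$. Let $F_r(\beta)$ be the expected sign of their sum.

For $r=2i+1$, we have $F_r(0)=0$ and
$$F_r'(\beta)=r\binom{2i}i4^{-i}(1-\beta^2)^i.$$
This derivative is nonnegative. It is at least $\sqrt r/4$ when $\beta\le1/\sqrt r$, because $\binom{2i}i4^{-i}\ge1/(2\sqrt r)$ and $(1-\beta^2)^i\ge1/2$. Also $F_{2i+2}=F_{2i+1}$, since discarding a random vote preserves a strict majority and breaks a tie fairly. Hence $F_r(\beta)\gtrsim\min\{1,\beta\sqrt r\}$ for all $r\ge1$.

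In both sampling models, $\mathbb Er=nm_j$ and $\mathbb Er^2\le nm_j+(nm_j)^2$. By the Paley–Zygmund inequality, $r>nm_j/2$ with probability at least $\min\{1,nm_j\}/8$. If $nm_j\ge1$, this gives $\mathbb Es_j\gtrsim\min\{1,x_j\sqrt{n/m_j}\}$. If $nm_j<1$, it gives $\mathbb Es_j\gtrsim nm_j\beta=nx_j$. In both cases,
$$x_j\,\mathbb Es_j\gtrsim\frac{x_j^2}{|x_j|+\sqrt{m_j/n}+1/n}.$$
Sum over $j$ and apply Cauchy–Schwarz, using $\sum_j\sqrt{m_j}\le\sqrt d$. ∎

### A.2 Proofs from Section 6

*Proof of Lemma 6.5.* Let $\xi$ equal $o-\rho$ with probability $o/\rho$, and $o$ otherwise. Then $\mathbb E\xi=0$. We correct the higher moments by adding small masses at the nodes
$$u_j=o+j^2a,\qquad j=0,\dots,K.$$
These nodes lie in $o+\rho\mathbb Z$ and satisfy $0\le u_j\le2\max\{1,j\}^2a$.

Let $P_j(z)=\prod_{0\le i\le K,\,i\ne j}\frac{z-i^2}{j^2-i^2}$ be the Lagrange basis for the points $0,1,4,\dots,K^2$. We have $\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi<4$. For $j\ge1$ we also have
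$$\prod_{1\le i\le K,\ i\ne j}\frac{i^2}{|j^2-i^2|}=\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le2.$$
It follows that $|P_j(z)|\le b_j:=8/\max\{1,j\}^2$ on the complex unit disc. By Cauchy's estimate, $|P_j''|\le8b_j$ on $[-\frac12,0]$.

The variable $Z=(\xi-o)/a$ takes values in $\{-\rho/a,0\}\subset[-\frac12,0]$, and has variance at most $(\rho/a)^2/4$. Put $\lambda_j=\mathbb EP_j(Z)-P_j(\mathbb EZ)$. Taylor's theorem gives
$$|\lambda_j|\le b_j(\rho/a)^2.$$
By Lagrange interpolation, every polynomial $p$ of degree at most $K$ satisfies
$$\mathbb Ep(\xi)-p(0)=\sum_j\lambda_jp(u_j).\tag{7}$$
Write $\lambda_j=\lambda_j^+-\lambda_j^-$ for the positive and negative parts. Taking $p=1$ shows that $\sum_j\lambda_j^+=\sum_j\lambda_j^-$. Call this sum $\lambda$, and define
$$\pi^{\rm close}=\frac{\delta_0+\sum_j\lambda_j^+\delta_{u_j}}{1+\lambda},\qquad\pi^{\rm far}=\frac{\mathrm{Law}(\xi)+\sum_j\lambda_j^-\delta_{u_j}}{1+\lambda},$$
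where $\delta_u$ is the unit mass at $u$.

The supports are as required, and (7) says that the first $K$ moments agree. The common mean is at most $\sum_j|\lambda_j|u_j\le16(K+1)\rho^2/a\le32K\rho^2/a$. Finally, the mass of $\pi^{\rm close}$ outside $0$ is at most $\sum_j|\lambda_j|\le8(1+\pi^2/6)(\rho/a)^2\le22(\rho/a)^2$. ∎
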